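# Limits and optimal bounds for the risk ratio of James–Stein estimators in spherical models with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta\in\mathbb R^p$, $p\ge3$, from an observation $X$ and a residual vector of dimension $n\ge1$. The joint error is spherically symmetric, with finite unknown variance $\sigma^2$ and no atom at the origin. For every such law we compute exactly the ratio of the risk of the James–Stein estimator to that of $X$. We determine all its limits when $p\to\infty$ and $\|\theta\|^2/(p\sigma^2)\to c$, with $n$ fixed or tending to infinity. For $c>0$, the Gaussian limit of Benmansour and Hamdaoui holds if and only if the normalized length of the error concentrates at 1. The largest excess of the ratio over an oracle curve is $\varepsilon=2(n+p)/(p(n+2))$ for every law. We determine, up to absolute constants, how far an arbitrary estimator can reduce this excess. For a fixed scale mixture of normal laws and $n,p\to\infty$, the best reduction is asymptotic to $\kappa\varepsilon^{4/3}$, with $\kappa$ given by a variational formula, when the errors have a finite sixth moment. Otherwise it is of larger order.

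## 1. Introduction

James and Stein [12] showed that a Gaussian mean in dimension $p\ge3$ is estimated better by shrinking the observation $X$. For known variance, Casella and Hwang [4] proved that the ratio of the two risks tends to $c/(1+c)$ when $\|\theta\|^2/(p\sigma^2)\to c$. Sun [15] treated a model with unknown variance. For a variance estimated with $n$ degrees of freedom, Benmansour and Hamdaoui [2] obtained the limit

$$\frac{c+\frac2{n+2}}{1+c}\quad(n\text{ fixed}),\qquad\qquad \frac c{1+c}\quad(n\to\infty). \tag{1}$$

They ended by asking what happens in general spherically symmetric models. We answer this question, and then compare the James–Stein estimator with all other estimators.

Let $p\ge3$, $n\ge1$ and $N=n+p$. We observe $(X,U)\in\mathbb R^p\times\mathbb R^n$, where

$$(X-\theta,\,U)=\sigma\sqrt{NV}\;\Omega . \tag{2}$$

Here $\Omega$ is uniform on the unit sphere of $\mathbb R^N$, and $V>0$ is independent of $\Omega$, with law $F$ and mean 1. This covers every spherical law with finite variance and no atom at 0. The Gaussian case is $V=\chi_N^2/N$.

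The risk of $X$ is $p\sigma^2$. We write

$$\rho_F(\delta)=\frac{E\|\delta-\theta\|^2}{p\sigma^2},\qquad c=\frac{\|\theta\|^2}{p\sigma^2},\qquad S=\|U\|^2,\qquad \alpha=\frac{p-2}{n+2},\qquad T=\frac{\alpha S}{\|X\|^2}.$$

The James–Stein estimator and its positive part are $\delta_{JS}=(1-T)X$ and $\delta_{JS}^+=(1-T)_+X$. Our results are expressed through

$$L_F(c)=E\frac{cV}{c+V},\qquad \varepsilon=\frac{2(n+p)}{p(n+2)}. \tag{3}$$

The function $L_F$ is the risk ratio of the best multiple of $X$, chosen by an oracle who knows $c$ and $V$.

The extensions of (1) in [1, 11] concern other shrinkage rules and balanced loss, and remain Gaussian. In the Gaussian model with known variance, the inequality $\rho\le c/(1+c)+2/p$ is classical [6]. Also for known variance, Fathi, Goldstein, Reinert and Saumard [9] give sufficient conditions on non-Gaussian noise, not necessarily symmetric, for the James–Stein estimator to attain Pinsker's bound $c/(1+c)$. In model (2), the domination of $X$ by $\delta_{JS}$ is known from Cellier, Fourdrinier and Robert [5], and Lemma 2.3 uses the standard integration by parts of that literature.

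Our lower bound combines the relative savings loss of Efron and Morris [7] with the van Trees argument [10]. Expressing a second-order minimax term through least Fisher information is an idea of Levit [13] and Bickel [3]. A second-order term with exponent $4/3$ and an Airy constant was found in a different problem by Sudijono, Dobriban and Tchetgen Tchetgen [14].

Section 2 treats errors uniform on a sphere. In Section 3 we prove, for all $n$, $p$, $F$ and $c$, that

$$0\le\rho_F(\delta_{JS})-\{\varepsilon+(1-\varepsilon)L_F(c)\}\le\frac{16}{27p},$$

and we deduce a necessary and sufficient condition for (1). Section 4 gives the limit for the positive part and corrects Proposition 4.4 of [2]. In Section 5 we bound the least possible worst-case excess over $L_F$, among all estimators, and obtain its second-order term. Section 6 treats Student errors, for which the order of this term changes at six degrees of freedom.

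## 2. Preliminaries

From the definition of $\varepsilon$,

$$1-\varepsilon=\frac{n\alpha}p\ge\frac19,\qquad \max\Big(\frac2p,\frac2{n+2}\Big)\le\varepsilon\le\frac2p+\frac2{n+2}. \tag{4}$$

Let $V^*$ have the size-biased law $vF(dv)$. For an estimator $\delta=(1-g(T))X$, let $e_\delta(c)$ be its risk ratio minus $c/(1+c)$ in the model $V\equiv1$. Conditioning on $V$ gives

$$\rho_F(\delta)-L_F(c)=E\,e_\delta(c/V^*). \tag{5}$$

In the rest of this section $V\equiv1$, $\sigma=1$ and $Z=X-\theta$. Throughout the paper, $b=1/(1+c)$. Let $\tau\sim\mathrm{Beta}(1,p/2-1)$ and put

$$\Phi(c)=E\,(1-pc\tau/N)_+^{N/2}.$$

**Lemma 2.1.** $E[T^2\|X\|^2]=p(1-\varepsilon)\Phi(c)$.

**Proof.** Fix $\lambda=\|\theta\|^2$. Let $A(r)$ be the mean of $S^2/\|X\|^2$ when the error is uniform on the sphere of squared radius $r$. The function $A$ is continuous, being a constant multiple of

$$r^{1-N/2}\int(r-\|z\|^2)_+^{n/2+1}\|z+\theta\|^{-2}\,dz .$$

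If $r\sim s\chi_N^2$, the error is $N(0,sI_N)$. In that case

$$E\|X\|^{-2}=\int_0^\infty(1+2sy)^{-p/2}e^{-\lambda y/(1+2sy)}\,dy=\frac{E\,e^{-\lambda\tau/(2s)}}{s(p-2)},$$

by the substitution $t=2sy/(1+2sy)$. Hence $EA(r)=\frac{n(n+2)s}{p-2}E\,e^{-\lambda\tau/(2s)}$.

Translating the gamma integral gives $E[r(1-y/r)_+^{N/2}]=Ns\,e^{-y/(2s)}$ for $y\ge0$. Since $s>0$ is arbitrary, uniqueness of Laplace transforms yields

$$A(r)=\frac{n(n+2)}{(p-2)N}\;r\,E(1-\lambda\tau/r)_+^{N/2}.$$

Take $r=N$ and multiply by $\alpha^2$. ∎

**Lemma 2.2.** $\displaystyle 1\le\frac b{\Phi(c)}\le1+\frac{4(1-b)^2}{p(1-\varepsilon)}\le13$.

**Proof.** Put $a=p/2-1$, $m=N/2$ and $x=(a+1)c/m$. Let $\mu_j$ be the moments of the probability density on $(0,1)$ proportional to $(1-t)^{a-1}(1-xt)_+^m$. Integrating the derivatives of $(1-t)^a(1-xt)_+^{m+1}$ and of $t(1-t)^a(1-xt)_+^{m+1}$ gives

$$a/\Phi=a+(m+1)x-(a+m+1)x\mu_1,$$

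$$0=1-\{a+1+(m+2)x\}\mu_1+(a+m+2)x\mu_2 .$$

Set $\gamma=(a+m+1)/(am)$ and $d=(m+2)/m$. The first identity reads

$$1/\Phi=1+c+\gamma c\,\{1-(a+1)\mu_1\}.$$

The second gives $(a+1)\mu_1\ge1/(1+dc)$. Also $\mu_1\le E\tau=1/(a+1)$, because $(1-xt)_+^m$ is nonincreasing. Therefore $1\le b/\Phi\le1+\gamma d(1-b)^2$. Finally,

$$(1-\varepsilon)\gamma d=\frac2p\cdot\frac{n(2N-n)(N+4)}{(n+2)N^2}\le\frac4p,$$

because $2(n+2)N^2-n(2N-n)(N+4)=4p^2+n^2N$. The bound 13 follows from (4). ∎

Let $h$ be a bounded, locally Lipschitz function on $(-1,\infty)$ such that $(1+z)h'(z)$ is bounded. Define

$$\delta_h=\{1-T+T\,h(1/T-1)\}X,\qquad H(z)=h(z)^2+\frac{2p\varepsilon}{p-2}\Big(1-\frac{p-2}Nh(z)\Big)(1+z)h'(z). \tag{6}$$

Let $\tilde P$ be the probability with density proportional to $T^2\|X\|^2$ with respect to the law of $(X,U)$. Let $\beta\sim\mathrm{Beta}(n/2+1,1)$ be independent of $(X,U)$. Put

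$$\Xi=b/T,\qquad \zeta=(1+c)\,\Xi/\beta-1 .$$

**Lemma 2.3.** The risk ratio of $\delta_h$ is

$$1-(1-\varepsilon)\Phi(c)\{1-\tilde E H(\zeta)\}. \tag{7}$$

Moreover, with $M=117$ and $s>0$,

$$\tilde E\,\Xi\ge1,\qquad \tilde E(\Xi-1)^2\le M\varepsilon,\qquad \tilde P(\beta<e^{-s})\le e^{-s/\varepsilon}. \tag{8}$$

**Proof.** Let $E^\circ$ denote expectation when $(Z,U)$ is uniform in the ball of radius $\sqrt N$. By the divergence theorem, $E\langle(Z,U),v\rangle=E^\circ\operatorname{div}v$ for Lipschitz vector fields $v$.

Write $\delta_h=(1-g(T))X$, and apply this formula to $(gX,0)$ and $(0,g^2U/T)$. A cutoff removes their singularity at $X=0$, since $\|x\|^{-2}$ is locally integrable in $\mathbb R^p$. We obtain

$$E\langle Z,gX\rangle=E^\circ[pg-2Tg'],\qquad E[g^2\|X\|^2]=\alpha E^\circ[(n-2)g^2/T+4gg'].$$

With $z=1/T-1$, we have $g=T(1-h)$ and $g'=1-h+(1+z)h'$. Since $4(1+\alpha)=2p\varepsilon$, the risk ratio is $1+\frac{p-2}pE^\circ[T(H(z)-1)]$.

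The density of $Z$ in the ball is $(N-\|Z\|^2)/n$ times its density on the sphere. In the ball, $S/(N-\|Z\|^2)$ is $\mathrm{Beta}(n/2,1)$ and independent of $Z$. Consequently

$$E^\circ[Tf(T)]=\frac{E[S\,Tf(\beta T)]}{n+2}=\frac{E[T^2\|X\|^2f(\beta T)]}{p-2}$$

for bounded $f$. Together with Lemma 2.1, this proves (7).

Next, $E[T\|X\|^2]=p(1-\varepsilon)$ and $E\|X\|^2=p/b$. Thus $\tilde E\Xi=b/\Phi$ and $\tilde E\Xi^2=b/((1-\varepsilon)\Phi)$. Lemma 2.2 gives $\tilde E\Xi\ge1$ and

$$\tilde E(\Xi-1)^2\le\frac b\Phi\cdot\frac\varepsilon{1-\varepsilon}\le117\,\varepsilon .$$

Finally, $-\log\beta$ is exponential with mean $2/(n+2)\le\varepsilon$. ∎

## 3. Bounds and limits of the risk ratio of the James–Stein estimator

**Theorem 3.1.** In model (2), for all $n\ge1$, $p\ge3$, $F$, $\theta$ and $\sigma$,

$$\rho_F(\delta_{JS})=1-(1-\varepsilon)E[V\Phi(c/V)]$$

and

$$0\le\rho_F(\delta_{JS})-\{\varepsilon+(1-\varepsilon)L_F(c)\}\le\frac{16}{27p}.$$

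Moreover $0\le\rho_F(\delta_{JS})-L_F(c)\le\varepsilon$, with equality on the right at $\theta=0$.

**Proof.** Taking $h=0$ in (7) gives $e_{JS}(c)=b-(1-\varepsilon)\Phi(c)$. By (5), this proves the formula. Lemma 2.2 and $2/p\le\varepsilon$ give

$$\varepsilon b\le e_{JS}(c)\le\varepsilon b+\frac4p\,b(1-b)^2\le\varepsilon\{b+2b(1-b)^2\}\le\varepsilon\Big(1-\frac{1-b}2\Big). \tag{9}$$

Replace $c$ by $c/V^*$ and take expectations. The inequalities follow from $E[(1+c/V^*)^{-1}]=1-L_F(c)$ and $b(1-b)^2\le4/27$. At $c=0$ we have $\Phi=1$. ∎

Now let $p\to\infty$, and let $V_p$ be the variable in (2), with law $F_p$. Suppose that $n$ is fixed or tends to infinity. Put $\varepsilon_\infty=2/(n+2)$ in the first case and $\varepsilon_\infty=0$ in the second.

**Corollary 3.2.**

(a) If $V_p\Rightarrow V$ and $\|\theta\|^2/(p\sigma^2)\to c\in[0,\infty)$, then

$$\rho_{F_p}(\delta_{JS})\to\varepsilon_\infty+(1-\varepsilon_\infty)E\frac{cV}{c+V},$$

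where the expectation is 0 if $c=0$. Every law on $[0,\infty)$ with mean at most 1 can occur as the law of $V$.

(b) If the ratio converges for every fixed $c>0$, then $V_p$ converges in law.

(c) Suppose $\|\theta\|^2/(p\sigma^2)\to c\in(0,\infty)$. The upper limit of the ratio is at most the value (1). The ratio converges to that value if and only if $V_p\to1$ in probability.

**Proof.** (a) The function $L_F$ is 1-Lipschitz, and $v\mapsto cv/(c+v)$ is bounded and continuous. So Theorem 3.1 gives the limit.

Given $V\ge0$ with $EV\le1$, let $m_p$ be the mean of $(1-2/p)V+1/p$. Add $p(1-m_p)$ to this variable, independently with probability $1/p$. The result is positive, has mean 1, and converges in law to $V$.

(b) The laws $F_p$ are tight. The limit in (a) determines the Stieltjes transform $E(V+c)^{-1}$ of every subsequential limit, and hence determines that limit.

(c) Since $EV_p=1$,

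$$\frac c{1+c}-L_{F_p}(c)=\frac{c^2}{(1+c)^2}\,E\frac{(V_p-1)^2}{V_p+c}.$$

This is nonnegative, and its convergence to 0 forces $V_p\to1$ in probability. The converse follows from (a). ∎

## 4. Limit of the risk ratio of the positive-part estimator

Let $W=\chi_n^2/(n+2)$ if $n$ is fixed, and let $W=1$ if $n\to\infty$. Define

$$\ell(c)=\frac c{1+c}+(1+c)\,E\{\min(1,bW)-b\}^2 .$$

**Proposition 4.1.** Under the assumptions of Corollary 3.2(a),

$$\rho_{F_p}(\delta_{JS}^+)\to E[V\ell(c/V);V>0]+(1-EV)\ell(0).$$

This equals the limit for $\delta_{JS}$ if $n\to\infty$. It is strictly smaller if $n$ is fixed.

**Proof.** First take $V_p\equiv1$ and $\sigma=1$, and put $g=\min(1,T)$. The loss divided by $p$ is

$$(1-g)^2\frac{\|Z\|^2}p+g^2\frac{\|\theta\|^2}p-2g(1-g)\frac{\langle\theta,Z\rangle}p .$$

In $L^1$ we have $\|Z\|^2/p\to1$ and $\langle\theta,Z\rangle/p\to0$. Also $T\Rightarrow bW$. So the ratio tends to $\ell(c)$ whenever $\|\theta\|^2/p\to c$. The ratio never exceeds 4, because the loss is at most $2\|Z\|^2+2\alpha S$.

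In general, $V_p^*$ converges in law on $(0,\infty]$. The limit is the size-biased measure of $V$ plus the mass $1-EV$ at infinity. The formula now follows from (5) and bounded convergence.

Replacing $\min(1,bW)$ by $bW$ turns $\ell(c)$ into (1). For fixed $n$ this is a strict increase, since $b\le1$ and $P(bW>1)>0$. For $W=1$ it changes nothing. ∎

**Remark 4.2.** Proposition 4.4 of [2] asserts that the two Gaussian limits agree for fixed $n$, which is therefore incorrect. Its proof takes the limit of $P(\chi_n^2\ge u/\alpha)$ at fixed $u$, although the integrating measure puts $u$ at order $p$. The statement for $n,p\to\infty$ is correct.

## 5. Bounds on the risk ratio over all estimators

Define

$$\Delta_F=\inf_\delta\ \sup_{\theta,\sigma}\ \{\rho_F(\delta)-L_F(c)\}.$$

The infimum is over all measurable functions of $(X,U)$, which may depend on $F$. Theorem 3.1 gives $\Delta_F\le\varepsilon$. To measure the possible improvement, put

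$$\psi_\varepsilon(y)=\min(1,\,y+\varepsilon y^{-2}),\qquad \psi_\varepsilon(0)=1,\qquad \omega_F=\inf_{t>0}E\,\psi_\varepsilon(t/V^*).$$

Note that $\varepsilon^{1/3}\le\omega_F\le1$.

For a positive random variable $y$ whose density $\mu$ is absolutely continuous on $\mathbb R$, let $I(y)=\int\mu'^2/\mu$. Otherwise put $I(y)=\infty$. This functional is convex in the law of $y$. Hardy's inequality applied to $\sqrt\mu$ gives $Ey^{-2}\le I(y)$.

**Lemma 5.1.** Let $t>0$ be a random variable with finite mean, independent of $V^*$, and let $y=t/V^*$. With $\varepsilon_1=\varepsilon(1-\varepsilon)$,

$$\Delta_F\ge\varepsilon_1\,E\big(1-(Et)/V^*-\varepsilon I(t)V^{*2}\big)_+, \tag{10}$$

$$\Delta_F\ge\varepsilon_1\{1-Ey-\varepsilon I(y)\}. \tag{11}$$

**Proof.** *Step 1: reduction to Gaussian laws.* Let $\delta$ have worst-case excess $D<\infty$. With $q=\|\theta\|^2/p$,

$$\frac1pE\|\delta-\theta\|^2\le\sigma^2D+E\frac{q\,\sigma^2V}{q+\sigma^2V}.$$

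Fix $s,t>0$. Average this inequality over independent $\sigma^2\sim s\chi_N^2/N$ and $\theta\sim N(0,stI_p)$. The function $qv/(q+v)$ is jointly concave, so the right side averages to at most $s\{D+L_F(t)\}$.

Given $V$, the error is now $N(0,sVI_N)$. Given $(X,U,V)$, the posterior mean of $\theta$ is $tX/(t+V)$, and the posterior variance of each coordinate is $stV/(t+V)$. Subtracting the mean posterior variance gives

$$D\ge\frac1{ps}E\Big\|\delta-\frac t{t+V}X\Big\|^2 .$$

Let $g$ be $1-\langle\delta,X\rangle/\|X\|^2$ clipped to $[0,1]$. Projecting on $X$ and conditioning on $V$, we obtain

$$D\ge E\,r(sV^*,t/V^*),\qquad r(v,c)=\frac1b\,E'_{v,c}(g-b)^2\le1+c. \tag{12}$$

Here $E'_{v,c}$ refers to independent $X\sim N(0,(v/b)I_p)$ and $U\sim N(0,vI_n)$, reweighted by $b\|X\|^2/(pv)$. Under this law, $b\|X\|^2/v\sim\chi_{p+2}^2$ and $S/v\sim\chi_n^2$, and the two directions are uniform. These four variables are independent.

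*Step 2: an information bound.* Let $x=\log v\sim N(m,\Lambda^2)$. Independently, let $c$ have density $\mu$, with finite mean and $I(c)<\infty$. Put

$$w=\frac{p+2}{N+2},\qquad \mathcal D=\partial_c-wb\,\partial_x .$$

Let $\Sigma$ be $\mathcal D$ applied to the logarithm of the joint density of the data and $(x,c)$. Since $\mathcal Db=-b^2$ and $\mu(0)=0$, integration by parts gives $E[(g-b)\Sigma]=-Eb^2$.

The part of $\Sigma$ coming from the data is centred given $(x,c)$, with variance

$$b^2\Big\{(1-w)^2\frac{p+2}2+w^2\frac n2\Big\}=b^2\Big(\frac2n+\frac2{p+2}\Big)^{-1}\le\frac{b^2}{\varepsilon_1}.$$

The last inequality follows from (4) and $2/(p+2)\ge2/p-4/p^2$. The remaining part is $\mu'/\mu+wb(x-m)/\Lambda^2$. Hence

$$E[b\Sigma^2]\le Eb^3/\varepsilon_1+I(c)+\Lambda^{-2}.$$

Expand $E[(g-b+\varepsilon_1b\Sigma)^2/b]\ge0$ and use $2b^2-b^3\ge1-c$. For every $m$, this gives

$$E\,r(v,c)\ge\varepsilon_1\{1-Ec-\varepsilon I(c)-\Lambda^{-2}\}. \tag{13}$$

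*Step 3: averaging.* Average (12) over the random $t$ and an independent $\log s\sim N(0,\Lambda^2)$. Apply (13) conditionally on $V^*$, use $r\ge0$, and let $\Lambda\to\infty$. This proves (10).

For (11), note that the total variation distance between $N(\log V^*,\Lambda^2)$ and $N(0,\Lambda^2)$ tends to 0 almost surely. Also $r\le1+y$ and $Ey=Et<\infty$. We may therefore replace $sV^*$ by $s$ in (12), with an error tending to 0. Now apply (13) with $c=y$. ∎

The upper bound uses an estimator that does not depend on $F$:

$$\delta_*=\Big(1-T+\frac{\eta\,\varepsilon\,T}{\max(\sqrt\varepsilon+1/T-1,\ \sqrt\varepsilon/2)}\Big)X .$$

**Lemma 5.2.** There are absolute constants $\eta,\eta_0>0$ such that, for all $n\ge1$, $p\ge3$ and $c\ge0$,

$$e_{\delta_*}(c)\le\varepsilon\{1-\eta_0\psi_\varepsilon(c)\}.$$

**Proof.** We have $\delta_*=\delta_h$ with $h=\eta\sqrt\varepsilon\,k$, where $k(z)=1/\max(1+z/\sqrt\varepsilon,\,1/2)$. Take $\eta\le1/6$, so that $h\le1/2$. On $z>-\sqrt\varepsilon/2$ we have $1+z\ge1/2$ and $h'=-\eta k^2$, and elsewhere $h'=0$. Thus (6) gives

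$$H\le\varepsilon k^2\Big(\eta^2-\frac\eta2\,\mathbf 1\{z>-\sqrt\varepsilon/2\}\Big). \tag{14}$$

If $c>1$, then (7) and (9) give $e_{\delta_*}(c)\le\varepsilon(3/4+4\eta^2)\le7\varepsilon/8$.

Let $c\le1$ and put $u=\min(1,\varepsilon/c^2)$. Below, $C,C_1,C_2$ are absolute constants. The event $\zeta<c/2$ implies $\Xi<1-c/4$, so by (8) its probability is at most $16M\varepsilon/c^2$. Outside this event, $k(\zeta)\le2\sqrt\varepsilon/c$. Since $k\le2$ everywhere,

$$\tilde E\,k(\zeta)^2\le C_1u .$$

By (8) and Cantelli's inequality, $\tilde P(\Xi>1-\sqrt\varepsilon/4)\ge1/(1+16M)$. Choose $K$ with $M/K^2=1/(2+32M)$. By Chebyshev's inequality and the independence of $\beta$, the event

$$1-\sqrt\varepsilon/4<\Xi\le1+K\sqrt\varepsilon,\qquad \beta\ge e^{-\varepsilon}$$

has probability at least $(1-e^{-1})/(2+32M)$. On this event, $-\sqrt\varepsilon/2<\zeta\le C(c+\sqrt\varepsilon)$. Therefore

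$$\tilde E\big[k(\zeta)^2;\ \zeta>-\sqrt\varepsilon/2\big]\ge u/C_2 .$$

For $\eta\le1/(4C_1C_2)$, inequality (14) now gives $\tilde EH(\zeta)\le-\varepsilon\eta u/(4C_2)$. Also $(1-\varepsilon)\Phi(c)\ge1/234$, by (4) and Lemma 2.2. Hence (7) and (9) give

$$e_{\delta_*}(c)\le\varepsilon\Big(1-\frac c4-\frac{\eta u}{936\,C_2}\Big).$$

Since $c+u\ge\psi_\varepsilon(c)$, the lemma follows. ∎

**Theorem 5.3.** In model (2), for all $n\ge1$, $p\ge3$ and $F$,

$$\varepsilon(1-4\omega_F)\le\Delta_F\le\sup_{\theta,\sigma}\{\rho_F(\delta_*)-L_F(c)\}\le\varepsilon(1-\eta_0\omega_F).$$

In particular, if $n,p\to\infty$ and the $V_p$ are uniformly integrable, then $\Delta_{F_p}\sim\varepsilon$. In that case the James–Stein estimator is optimal to first order.

**Proof.** The upper bound follows from Lemma 5.2 and (5).

A gamma variable $Y$ with shape 3 and scale 1 has $EY=3$ and $I(Y)=1$. Apply (10) with $t=t_0Y$, and optimize over $t_0>0$. Since $\omega_F\ge\varepsilon$,

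$$\Delta_F\ge\varepsilon(1-\varepsilon)(1-3\omega_F)\ge\varepsilon(1-4\omega_F).$$

Finally, the choice $t=\varepsilon^{1/4}$ gives $\omega_{F_p}\le\varepsilon^{1/4}+E[V_p\min(1,\sqrt\varepsilon\,V_p^2)]$. This tends to 0 under uniform integrability. ∎

We now identify the second term. For $V>0$ with law $F$ and mean 1, define

$$\kappa_F=\inf\{Ey+I(y):\ y=t/V^*,\ t>0\text{ independent of }V^*\}.$$

Hardy's inequality gives $Ey+I(y)\ge E(t+t^{-2}EV^3)$. In the other direction, take $t$ gamma with shape 4, and use $I(y)\le I(t)EV^3$. Optimizing both bounds yields

$$\tfrac32(2EV^3)^{1/3}\le\kappa_F\le3(2EV^3)^{1/3}. \tag{15}$$

**Theorem 5.4.** Let $n,p\to\infty$, at any relative rate. Suppose that $V_p\Rightarrow V$, where $V>0$ has law $F$ and mean 1, and that $EV_p^3\to EV^3\le\infty$. Then

$$\frac{\varepsilon-\Delta_{F_p}}{\varepsilon^{4/3}}\longrightarrow\kappa_F .$$

The limit is finite if and only if $EV^3<\infty$.

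**Proof.** The last assertion follows from (15). Note that $V_p^*\Rightarrow V^*$.

*Upper limit.* We may assume $\kappa_F<\infty$. Take $y=t/V^*$ with $Ey+I(y)<\infty$. Hardy's inequality gives $Et^{-2}<\infty$.

Let $R$ be an independent lognormal variable with density $\varphi$. Convexity gives $I(Ry)\le ER^{-2}\,I(y)$. If $R$ is concentrated near 1, replacing $y$ by $Ry$ therefore raises $Ey+I(y)$ arbitrarily little.

Put $w=V_p^*/t$. The density of $Rt/V_p^*$ is $\mu_p(x)=E[w\varphi(wx)]$. Both $\mu_p$ and $\mu_p'$ converge pointwise on $(0,\infty)$, and

$$\frac{\mu_p'(x)^2}{\mu_p(x)}\le E\Big[w^3\,\frac{\varphi'^2}{\varphi}(wx)\Big].$$

The right side converges pointwise. Its integral is $I(R)\,Et^{-2}\,EV_p^3$, which converges to the integral of its limit. Generalized dominated convergence gives $I(Rt/V_p^*)\to I(Ry)$. The mean of $Rt/V_p^*$ equals $E(Ry)$ for all $p$.

Applying (11) with $\varepsilon^{1/3}Rt$ shows that the upper limit is at most $\kappa_F$.

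*Lower limit.* For a rule $\delta=(1-g(T))X$, put

$$G_\delta(y)=\varepsilon^{-4/3}\{\varepsilon-e_\delta(\varepsilon^{1/3}y)\}.$$

Fix $K>0$ and $k\in C_c^\infty(0,\infty)$, extended by zero. Put $Qk=k^2+2k'$ and $h(z)=\varepsilon^{2/3}k(z/\varepsilon^{1/3})$. By (6), uniformly in $z$,

$$H(z)=\varepsilon^{4/3}\{Qk(z/\varepsilon^{1/3})+o(1)\}.$$

Let $c=\varepsilon^{1/3}y$ with $y\le y_1$. By (8), $\zeta/\varepsilon^{1/3}-y\to0$ in probability, uniformly in $y$. Also $(1-\varepsilon)\Phi(c)\to1$ uniformly, and (9) gives $e_{JS}(c)\le\varepsilon(1-c+O(c^2))$. Thus (7) yields

$$G_{\delta_h}(y)\ge y-Qk(y)-o(1)\qquad\text{uniformly on }[0,y_1].$$

For $y>y_1$, the last bound in (9) gives $G_{\delta_h}(y)\ge y_1/4-\|Qk\|_\infty-o(1)$. Choose $y_1=4K+8\|Qk\|_\infty$. Then, uniformly for $y\ge0$,

$$G_{\delta_h}(y)\ge\min(y,K)-Qk(y)-o(1).$$

Lemma 5.2 gives $G_{\delta_*}(y)\ge\eta_0\min(y^{-2},K)$ for small $\varepsilon$.

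Fix $s\in(0,1)$ and take $\delta=(1-s)\delta_h+s\delta_*$. By convexity of the loss, $G_\delta\ge\Gamma_{k,K}-o(1)$ uniformly, where

$$\Gamma_{k,K}(y)=(1-s)\{\min(y,K)-Qk(y)\}+s\eta_0\min(y^{-2},K).$$

This function is continuous on $[0,\infty]$. By (5) and compactness of $[0,\infty]$,

$$\liminf\frac{\varepsilon-\Delta_{F_p}}{\varepsilon^{4/3}}\ge\sup_{k,K}\ \min_{t\in[0,\infty]}E\,\Gamma_{k,K}(t/V^*). \tag{16}$$

We use Fan's minimax theorem [8] in the following form. Consider a family of continuous affine functions on a compact convex set, in which every convex combination of two members is dominated by a member. Then the supremum over the family and the minimum over the set can be interchanged.

Apply this to the probability laws of $t$ on $[0,\infty]$. The domination condition holds because $\Gamma_{k,K}$ is concave in $k$ and nondecreasing in $K$. With $y=t/V^*$, the right side of (16) is therefore the minimum, over laws of $t$, of

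$$(1-s)(Ey+J)+s\eta_0Ey^{-2},\qquad J=\sup_k\{-E\,Qk(y)\}\ge0 .$$

Suppose this expression is finite. Then $0<y<\infty$ almost surely. Scaling $k$ gives $(Ek'(y))^2\le J\,Ek(y)^2$. By the Riesz representation theorem, $y$ has an absolutely continuous density $\mu$ on $(0,\infty)$, with $\int_0^\infty\mu'^2/\mu\le J$.

Since $\mu'$ is integrable, $\mu(0+)$ exists. It equals 0 because $Ey^{-2}<\infty$. Hence $I(y)\le J$, and the expression is at least $(1-s)\kappa_F$. Letting $s\to0$ completes the proof, including when $\kappa_F=\infty$. ∎

## 6. Examples

Suppose the error is $\sigma\sqrt V$ times a standard Gaussian vector, where $V>0$ is independent of that vector and has a fixed law $F$ with mean 1. Then $V_p=V\chi_N^2/N$, so Corollary 3.2 and Theorem 5.4 apply. The condition $EV^3<\infty$ says that the errors have a finite sixth moment.

For Gaussian errors, $V\equiv1$. Writing $\mu=\phi^2$ shows that $\kappa_F$ is the lowest Dirichlet eigenvalue of $-4\phi''+y\phi$ on $(0,\infty)$. It equals $4^{1/3}|a_1|\approx3.71$, where $a_1$ is the first zero of the Airy function.

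For multivariate Student errors with $\nu>2$ degrees of freedom, $V=(\nu-2)/\chi_\nu^2$. Then $1/V^*$ has the law of $Y_a/a$, where $Y_a$ is gamma with shape $a=\nu/2-1$ and scale 1. As $n,p\to\infty$, the James–Stein ratio tends to

$$1-E(1+cY_a/a)^{-1}.$$

For $\nu=4$ and $c=1$ this is about $0.404$, whereas the Gaussian limit is $0.5$.

**Corollary 6.1.** For Student errors with fixed $\nu>2$, as $n,p\to\infty$,

$$1-\frac{\Delta_{F_p}}\varepsilon\ \asymp\ \begin{cases}\varepsilon^{1/2-1/\nu},&2<\nu<6,\\ \{\varepsilon\log(1/\varepsilon)\}^{1/3},&\nu=6,\\ \varepsilon^{1/3},&\nu>6.\end{cases}$$

The single estimator $\delta_*$ attains these orders for every $\nu$. For $6<\nu\le8$,

$$\Delta_{F_p}=\varepsilon-\frac32\Big(\frac{(\nu-2)^2}{\nu-6}\Big)^{1/3}\varepsilon^{4/3}+o(\varepsilon^{4/3}).$$

**Proof.** We have $V_p^*=V^*\chi_{N+2}^2/N$ in law. Hence $P(V_p^*>v)\asymp v^{-a}$ for $v\ge1$, uniformly in $N$. Also $E(1/V_p^*)=1$.

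For $2\sqrt\varepsilon\le t\le1$, put $x=t/\sqrt\varepsilon$. Then $E\psi_\varepsilon(t/V_p^*)$ has the order of

$$t+x^{-a}\ \ (a<2),\qquad t+x^{-2}\log x\ \ (a=2),\qquad t+x^{-2}\ \ (a>2).$$

For other $t$ it is bounded away from 0. Minimizing over $t$ and applying Theorem 5.3 gives the stated orders.

Now let $2<a\le3$. After rescaling $t$, the variables in the definition of $\kappa_F$ are $y=tY_a$. Put

$$s^3=\frac2{a(a-2)},\qquad k(y)=\frac{a-1}y-\frac1s .$$

If $I(y)<\infty$, expand $E(\mu'/\mu-k)^2\ge0$ and integrate by parts, which is justified by $Ey^{-2}<\infty$. This gives $I(y)\ge-E\,Qk(y)$. Hence

$$Ey+I(y)\ge E\Big[at+\frac{3-a}{(a-2)t^2}+\frac2{st}-\frac1{s^2}\Big].$$

The bracket is convex in $t$, and its derivative vanishes at $t=s$. Its minimum is $3as/2$. The constant choice $t=s$ attains this value, because $I(sY_a)=1/((a-2)s^2)$. Thus $\kappa_F=3as/2$, which is the stated constant. ∎

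## Conclusion

In spherical models with finite variance, the limit of the James–Stein risk ratio is determined by the limiting law of the normalized length of the error. For $c>0$, the Gaussian value (1) is the largest possible limit, and it occurs exactly when that length concentrates at 1. Under uniform integrability, no estimator improves to first order on the worst-case excess $\varepsilon$ as $n,p\to\infty$. The second-order improvement depends on the tail of the error.

When the sixth moment is infinite, we have determined this improvement only up to constant factors. The absolute constants $\eta$ and $\eta_0$ have not been optimized.
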